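# Lower Bounds of 3e/2 and e for Online Max Coloring of Unit Intervals and Disjoint Cliques in the List Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In max coloring, the nodes of a graph have positive weights, a color costs the largest weight among its nodes, and a proper coloring of minimum total cost is sought. Epstein and Levin reduced the online problem to online coloring, losing a factor of 4 deterministically and a factor of $e$ with randomization. For unit intervals arriving in arbitrary order (the List Model), they obtained the ratios 8 and $2e$, and lower bounds of 2 and $\frac{11}{6}$, respectively.

We raise both lower bounds to $\frac{3e}{2}\approx 4.077$. The proof is a reduction in the opposite direction. It multiplies by $e$ any lower bound for online coloring that is spread evenly over time, provided that inputs can be placed side by side and interleaved. For arbitrary arrival order, it also shows that the optimal randomized ratio is exactly $e$ for disjoint unions of cliques, and exactly $pe$ for chordal graphs with no induced $K_{1,p+1}$, for every $p\ge1$.

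These lower bounds hold even if the algorithm may pay an additive multiple of the largest weight. With such an additive term, we give deterministic algorithms of ratio $e+\varepsilon$ for disjoint cliques and $2e+\varepsilon$ for unit intervals. For unit intervals, a factor of $\frac43$ remains between the bounds.

## 1 Introduction

An instance of max coloring is a graph $G=(V,E)$ with weights $w:V\to(0,\infty)$. In a proper coloring of $G$, the weight of a color is the largest weight of a node that receives it. The cost of the coloring is the total weight of its colors. Pemmaraju, Raman and Varadarajan [11] studied the problem on interval graphs, where intervals are memory requests and colors are buffers.

An online algorithm learns the nodes one at a time, each with its weight and its edges to earlier nodes, and must color each node at once and permanently. For intervals, the endpoints are revealed as well. Following Epstein and Levin [7], we speak of the *List Model* if the order is arbitrary, and of the *Time Model* if intervals arrive from left to right. A unit interval is a closed interval $[x,x+1]$. The simplest unit interval graphs are those whose components are complete, and we call them *disjoint cliques*.

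Let $\mathcal A(\sigma)$ be the cost of an algorithm $\mathcal A$ on an input $\sigma$, let $\mathrm{OPT}(\sigma)$ be the optimal cost, and let $W(\sigma)$ be the largest weight in $\sigma$. We call $\mathcal A$ *asymptotically $\mathcal R$-competitive* if there is a constant $B\ge0$ such that every input satisfies

$$E(\mathcal A(\sigma))\le \mathcal R\cdot \mathrm{OPT}(\sigma)+B\cdot W(\sigma). \tag{1}$$

It is *$\mathcal R$-competitive* if (1) holds with $B=0$. The latter, absolute, measure is the one used in [7]. Inputs do not depend on the random bits of the algorithm. Our lower bounds are proved for randomized algorithms and the asymptotic measure, so they apply to deterministic algorithms and to the absolute measure too.

Without weights, the optimal deterministic ratio for intervals is 3, by Kierstead and Trotter [10]. For unit intervals, First-Fit, which always takes the smallest available color, is 2-competitive [4]. Epstein and Levy [8] proved a lower bound of $\frac32$ for unit intervals, and Curbelo [6] recently raised the asymptotic lower bound to $\frac85$.

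For max coloring, Epstein and Levin [7, Theorems 5 and 6] proved the following. If a hereditary class has a deterministic $C$-competitive online coloring algorithm, then it has a randomized $eC$-competitive algorithm and a deterministic $4C$-competitive algorithm for max coloring, in the same model. One may take $C=2$ for unit intervals in the List Model, and $C=1$ for disjoint cliques and in the Time Model.

For unit intervals in the List Model, they proved lower bounds of 2 (deterministic) and $\frac{11}6$ (randomized). Their lower bounds for the Time Model, $\phi\approx1.618$ and $\frac43$, use disjoint cliques. Each of these constructions has only two distinct weights. We know of no later improvement for unit intervals or for disjoint cliques.

**Our results:** Our main result is a lower bound of $\frac{3e}2$ for unit intervals in the List Model. Thus the randomized ratio $2e$ of [7] can be reduced by at most a quarter. The bound also exceeds the lower bound of 4 given in [7] for intervals of arbitrary lengths.

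For disjoint cliques, we show that the randomized ratio $e$ cannot be reduced at all. This holds even if the algorithm knows the input sequence and is uncertain only about where it stops. More generally, the randomized algorithm of [7], run with First-Fit, is optimal on chordal graphs with no induced $K_{1,p+1}$, where its ratio is $pe$. Unit interval graphs lie between the classes $p=1$ and $p=2$.

We also show that, in the asymptotic measure, the deterministic ratios for disjoint cliques and unit intervals can be brought arbitrarily close to the randomized ratios of [7]. The table summarizes the List Model. In each pair, the deterministic bound comes first.

| Inputs | Lower bounds of [7] | New lower bound | Upper bounds of [7] | New deterministic upper bound (asymptotic) |
|---|---|---|---|---|
| Disjoint cliques | $\phi$, $\frac43$ | $e$ | $4$, $e$ | $e+\varepsilon$ |
| Unit intervals | $2$, $\frac{11}6$ | $\frac{3e}2$ | $8$, $2e$ | $2e+\varepsilon$ |

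Several ingredients come from earlier work. Presenting a fixed amount of work at every scale is suggested by the lower bound of $e$ for hierarchical load balancing, due to Bar-Noy, Freund and Naor [1]. The averaging over stopping times is that of online bidding [3]. Locating unit intervals by bisection goes back to [8], and is used over several columns in [6]. The construction for chordal graphs adapts the pigeonhole argument of Bar-Noy, Motwani and Naor [2] for edge coloring.

Section 2 contains the algorithms. Section 3, which can be read independently, contains the lower bounds.

## 2 Algorithms

The algorithm of [7] picks one of $k$ shifted partitions of the weights at random. For our inputs it is possible to use all $k$ partitions together, dealing the nodes among them in turn. We first do this for disjoint cliques and for unit intervals in the Time Model.

Fix an integer $k\ge1$ and let $\alpha=1+\frac1k$. Here and in Section 3 we use the identity

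$$\sum_{i=-\infty}^{h}\alpha^i=(k+1)\alpha^h . \tag{2}$$

A node has *level* $h$ if its weight is in $[\alpha^h,\alpha^{h+1})$. Each node also receives a *serial number*. For disjoint cliques, this is the number of earlier nodes of the same level in its clique. In the Time Model, it is the number of all earlier intervals of the same level.

A node of level $h$ and serial number $q$ is put in class $h-(q \bmod k)$. Every class has a separate palette and is colored by First-Fit.

Let $\omega_h$ be the largest size of a clique all of whose nodes have weight at least $\alpha^h$.

**Lemma 1** *We have $\sum_h\alpha^h\omega_h\le(k+1)\,\mathrm{OPT}$.*

**Proof.** An optimal coloring has at least $\omega_h$ colors of weight at least $\alpha^h$. Charge $\alpha^h$ to each of them. By (2), a color of weight $x$ is charged at most $(k+1)x$ over all $h$. ■

**Lemma 2** *Class $g$ uses at most $\frac{\omega_g}{k}+k-1$ colors.*

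**Proof.** In both settings, the number of colors that First-Fit uses on a class equals the clique number of that class (see [9]). It therefore suffices to bound the number of nodes of class $g$ in a maximal clique $Q$ of the input.

The nodes of $Q$ of any one level have consecutive serial numbers. For disjoint cliques this holds by definition. In the Time Model, $Q$ consists of the intervals whose left endpoints lie in some range $[x-1,x]$, and these arrive consecutively.

Suppose that $Q$ has $m_r$ nodes of level $g+r$, for $0\le r<k$. Those in class $g$ have serial numbers congruent to $r$ modulo $k$, so there are at most $\frac{m_r+k-1}{k}$ of them. No other level contributes to class $g$. Since $\sum_r m_r\le\omega_g$, summing over $r$ gives the bound. ■

**Theorem 3** *For every $\varepsilon>0$, there is a deterministic asymptotically $(e+\varepsilon)$-competitive algorithm for disjoint cliques in the List Model, and one for unit intervals in the Time Model. For unit intervals in the List Model, there is a deterministic asymptotically $(2e+\varepsilon)$-competitive algorithm.*

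**Proof.** The colors of class $g$ have weight at most $\alpha^{g+k}$, and the class is empty if $\alpha^g>W$. By Lemmas 1 and 2 and by (2), the cost is at most

$$\sum_{g:\,\alpha^g\le W}\alpha^{g+k}\Big(\frac{\omega_g}{k}+k-1\Big)\le\Big(1+\frac1k\Big)^{k+1}\big(\mathrm{OPT}+k(k-1)W\big).$$

Taking $k$ large proves the first two statements.

For unit intervals in the List Model, we use the standard splitting of the line into blocks (see [5, 8]). Put $[x,x+1]$ in group $\lfloor x\rfloor$. Each group is a clique, and intervals in different groups of the same parity do not meet. The even groups thus form disjoint cliques whose optimal cost is at most $\mathrm{OPT}$, and so do the odd groups. Running the algorithm on the two parts with separate colors at most doubles the bound. ■

## 3 Lower bounds

All our lower bounds are built in the same way. We run many unweighted constructions side by side. In each of them, nodes arrive at a constant rate while their weights grow geometrically. The constructions with heavier nodes have proportionally lower rates.

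Offline, the most recent nodes of each construction can take the first colors. Online, this arrangement cannot be maintained, because recent nodes grow old and keep their colors.

We call a family of unweighted inputs *composable* if it is closed under prefixes and under the following operation. Finitely many inputs are placed side by side, with no edges between them, and their sequences are interleaved arbitrarily. In the List Model, a hereditary graph class closed under disjoint unions is composable. So are unit intervals, since inputs can be translated far apart.

The unweighted constructions must have the following property.

**Definition 4** *A family of inputs is $\gamma$-hard in phases if, for every $\delta>0$ and every integer $T\ge1$, there is a positive integer $\lambda_0$ such that the following holds. For every integer $\lambda\ge\lambda_0$, there is a finitely supported distribution on the family with these properties.*

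- *Each input consists of $T$ consecutive nonempty phases. The number of nodes in each phase is not random.*
- *The nodes of each phase induce a $\lambda$-colorable subgraph.*
- *Every deterministic online coloring algorithm uses at least $(\gamma-\delta)\lambda T$ colors in expectation.*

This is more demanding than an ordinary lower bound of $\gamma$. The algorithm is compared with an offline coloring that takes new colors in every phase.

**Theorem 5** *Suppose that a composable family is $\gamma$-hard in phases. If a randomized online max coloring algorithm is asymptotically $\mathcal R$-competitive on this family, then $\mathcal R\ge e\gamma$.*

**Proof.** Let $\mathcal A$ satisfy (1). Fix $\delta>0$ and positive integers $k,T,L$. Let $\alpha=1+\frac1k$, and take $\lambda_0$ from Definition 4. Put

$$\Lambda=\lambda_0(k+1)^L,\qquad \lambda_i=\Lambda\alpha^{-i}=\lambda_0k^i(k+1)^{L-i}\qquad(1\le i\le L).$$

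Each $\lambda_i$ is an integer and is at least $\lambda_0$. Draw inputs $G_1,\dots,G_L$ independently, where $G_i$ comes from the distribution of Definition 4 with $\lambda=\lambda_i$, and place them side by side. As the supports are finite, the placement can be fixed in advance.

The nodes arrive in $T$ rounds. Round $t$ consists of phase $t$ of $G_1$, then phase $t$ of $G_2$, and so on. The nodes of phase $t$ of $G_i$ have weight $\alpha^{i+t}$.

Let $\sigma_t$ be the input formed by the first $t$ rounds. Since $\lambda_L\ge1$,

$$W(\sigma_t)=\alpha^{L+t}\le\Lambda\alpha^t. \tag{3}$$

We first bound the optimal cost.

**Claim 6** *For $1\le t\le T$, we have $\mathrm{OPT}(\sigma_t)\le(L+T+k)\,\Lambda\alpha^{t-k}$.*

**Proof.** For $1\le d\le t$, color phase $t-d+1$ of $G_i$ properly with the colors $(d-1)\lambda_i+1,\dots,d\lambda_i$. Different phases of $G_i$ use different colors, and there are no edges between different $G_i$. Hence this is a proper coloring of $\sigma_t$.

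Over positive integers $d$, the quantity $d\alpha^{-d}$ attains its maximum at $d=k$. Indeed, the ratio $\frac{d+1}{d\alpha}$ of consecutive values is at least 1 exactly when $d\le k$. If a node in phase $t-d+1$ of $G_i$ has color $j$ and weight $x$, it follows that

$$jx\le d\lambda_i\,\alpha^{i+t-d+1}=\Lambda\alpha^{t+1}\,d\alpha^{-d}\le(k+1)\Lambda\alpha^{t-k}.$$

Denote the last expression by $H$. The number $N_h$ of colors of weight at least $\alpha^h$ is then at most $H\alpha^{-h}$. All weights are among $\alpha^2,\dots,\alpha^{L+t}$, so the cost is

$$\alpha^2N_2+\sum_{h=3}^{L+t}(\alpha^h-\alpha^{h-1})N_h\le H+(L+t-2)\frac{H}{k+1}=(L+t+k-1)\Lambda\alpha^{t-k}.\qquad ■$$

For the online cost, we average over the stopping round. Let $q_t=\alpha^{-t}$ for $1\le t<T$, and let $q_T=(k+1)\alpha^{-T}$. By (2),

$$\sum_{s=t}^Tq_s=(k+1)\alpha^{-t}\quad(1\le t\le T),\qquad\qquad\sum_{t=1}^Tq_t\alpha^t=T+k. \tag{4}$$

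Run $\mathcal A$ on $\sigma_T$. As it is online, its cost after round $t$ is $\mathcal A(\sigma_t)$. Let $\chi_i$ be the number of distinct colors that it uses on $G_i$ during the whole run.

**Claim 7** *In every run, $\sum_{t=1}^Tq_t\,\mathcal A(\sigma_t)\ge\sum_{i=1}^L\alpha^i\chi_i$.*

**Proof.** We compare the contributions of a single color $c$ to the two sides. Let $I$ be the largest index such that $c$ is used on $G_I$, and let $t$ be a round in which it is used there.

From round $t$ on, the weight of $c$ is at least $\alpha^{I+t}$. By (4), it contributes at least $\alpha^{I+t}(k+1)\alpha^{-t}=(k+1)\alpha^I$ to the left side. It contributes at most $\sum_{i=1}^I\alpha^i$ to the right side, which is less than $(k+1)\alpha^I$ by (2). ■

Now fix $i$, the random bits of $\mathcal A$, and all the inputs $G_{i'}$ with $i'\ne i$. The colors given to $G_i$ are then produced by a deterministic online coloring algorithm. This algorithm simulates $\mathcal A$, supplying the weights and the other nodes itself, which it can do because the phase lengths are fixed. Definition 4 therefore gives $E(\chi_i)\ge(\gamma-\delta)\lambda_iT$.

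Take expectations in Claim 7, over both the input and the algorithm. Using $\alpha^i\lambda_i=\Lambda$, and then (1), Claim 6, (3) and (4), we get

$$(\gamma-\delta)\Lambda LT\le\sum_{t=1}^Tq_t\,E(\mathcal A(\sigma_t))\le(T+k)\,\Lambda\big(\mathcal R\,\alpha^{-k}(L+T+k)+B\big).$$

Dividing by $\Lambda L$ and letting $L$ tend to infinity yields

$$\mathcal R\ge(\gamma-\delta)\,\frac{T}{T+k}\Big(1+\frac1k\Big)^k.$$

This holds for all $\delta$, $T$ and $k$. Let $\delta\to0$, then $T\to\infty$, and then $k\to\infty$. ■

The first application needs no unweighted difficulty at all.

**Theorem 8** *For disjoint cliques in the List Model, the optimal randomized competitive ratio is $e$, in both the absolute and the asymptotic measure. The infimum of the deterministic asymptotic ratios is also $e$.*

**Proof.** A clique of $\lambda T$ nodes, cut into phases of $\lambda$ nodes, shows that the family is 1-hard in phases. Theorem 5 gives the lower bound. The upper bounds are those of [7, Theorem 5] and of Theorem 3. ■

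In this case $\sigma_T$ is not random, so the bound holds even for an algorithm that is given $\sigma_T$ in advance. The clique $G_i$ can be represented by copies of $[2i,2i+1]$.

We turn to unit intervals. The constructions of [6, 8] present a few large cliques one after another, so they do not provide the phases of Definition 4. We instead let a long sequence of cliques grow simultaneously, and bound how often any single color can be used.

**Theorem 9** *For unit intervals in the List Model, no deterministic or randomized online max coloring algorithm is asymptotically $\mathcal R$-competitive with $\mathcal R<\frac{3e}2$.*

**Proof.** By Theorem 5, it suffices to show that unit intervals are $\frac32$-hard in phases.

Given $T$ and $\lambda\ge2$, let $M=(\lambda-1)T$. Let $K$ be a positive integer, chosen below. Draw independent uniform signs $s_1,\dots,s_M\in\{-1,1\}$, and define offsets by

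$$\theta_1=0,\qquad\theta_{r+1}=\theta_r-s_r2^{-r-1}.$$

The input consists of *rows* $r=1,\dots,M$, in this order. Row $r$ consists of the intervals

$$I_{r,j}=[\,j+\theta_r,\ j+\theta_r+1\,],\qquad j=1,\dots,K,$$

presented from left to right. We call $j$ the *column* of $I_{r,j}$. A phase consists of $\lambda-1$ consecutive rows.

Each change of the offset is larger in absolute value than all later changes together. Hence

$$0<s_r(\theta_r-\theta_{r'})<\tfrac12\qquad\text{whenever } r<r'. \tag{5}$$

**Claim 10** *Every phase is $\lambda$-colorable.*

**Proof.** A point $x$ lies in at most two intervals of row $r$, and it lies in two only if $x-\theta_r$ is an integer. By (5), the latter happens for at most one row. Thus $x$ lies in at most $\lambda$ intervals of a phase. The claim follows because interval graphs are perfect [9]. ■

Fix a deterministic online coloring algorithm and a color $c$. Let $J_r$ be the set of columns in which row $r$ receives color $c$. Consecutive intervals of a row share an endpoint, so $J_r$ contains no two consecutive integers.

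By (5), the interval $I_{r,j}$ meets all intervals of later rows in columns $j$ and $j+s_r$, since in both cases the left endpoints differ by less than 1. Define the sets of columns *forbidden* to $c$ by

$$F_0=\emptyset,\qquad F_r=F_{r-1}\cup J_r\cup(J_r+s_r).$$

Then $J_r\cap F_{r-1}=\emptyset$ and $F_r\subseteq\{0,\dots,K+1\}$.

For a finite set $F$ of integers, let $\Phi(F)$ be the number of its elements plus the number of pairs $\{j,j+1\}$ contained in it. In particular, $\Phi(F_r)\le2K+3$.

**Claim 11** *Conditioned on $s_1,\dots,s_{r-1}$, the expectation of $\Phi(F_r)-\Phi(F_{r-1})$ is at least $3|J_r|$.*

**Proof.** The conditioning determines the first $r$ rows, and hence $F=F_{r-1}$ and $J=J_r$. The sign $s=s_r$ is still uniform. To each $j\in J$ we assign the following elements and pairs, all of which are counted by $\Phi(F_r)$ and not by $\Phi(F)$:

- the element $j$ and the pair $\{j,j+s\}$;
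- the element $j+s$, if $j+s\notin F$;
- the pair $\{j-s,j\}$, if $j-s\in F$.

Nothing is assigned twice. Indeed, $J$ contains no consecutive integers, so $J$ and $J+s$ are disjoint, and every listed pair has exactly one member in $J$.

Consider either neighbor $j'\in\{j-1,j+1\}$ of $j$. If $j'\notin F$, it yields an item of the second kind when $j'=j+s$. If $j'\in F$, it yields an item of the third kind when $j'=j-s$. In both cases the probability is $\frac12$. The expected number of items assigned to $j$ is therefore $2+\frac12+\frac12=3$. ■

Let $\Psi_r$ be the sum of $\Phi(F_r)$ over all colors. An unused color contributes zero. The sets $J_r$ of the different colors partition the $K$ columns, so Claim 11 gives $E(\Psi_r-\Psi_{r-1})\ge3K$. Consequently $E(\Psi_M)\ge3KM$.

Each color contributes at most $2K+3$ to $\Psi_M$. The expected number of colors is thus at least

$$\frac{3KM}{2K+3}=\frac{3K}{2K+3}\cdot\frac{\lambda-1}{\lambda}\cdot\lambda T.$$

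With $K=\lambda$, this is at least $(\frac32-\delta)\lambda T$ for all sufficiently large $\lambda$. ■

Unit interval graphs are chordal and have no induced claw $K_{1,3}$. Our last theorem shows, in particular, that these two properties alone allow no improvement of the ratio $2e$.

**Theorem 12** *Let $p\ge1$ be an integer. For chordal graphs with no induced $K_{1,p+1}$ in the List Model, the optimal randomized competitive ratio of max coloring is $pe$, in both the absolute and the asymptotic measure.*

**Proof.** In an optimal unweighted coloring with $\chi$ colors, a node has at most $p$ neighbors of each other color. First-Fit therefore uses at most $p(\chi-1)+1\le p\chi$ colors, and [7, Theorem 5] gives the upper bound. By Theorem 5, it remains to show that the class is $p$-hard in phases.

Given $T$, $\lambda\ge2$ and a small $\eta>0$, let $S=p(\lambda-1)T$. The input has $S$ *steps*, and a phase consists of $p(\lambda-1)$ consecutive steps. Put $\rho_s=1$ for $1-p\le s\le0$. For $1\le s\le S$, put

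$$\pi_s=\prod_{a=1}^p\frac{\rho_{s-a}}2,\qquad\rho_s=\frac{\pi_s}{2S}.$$

Let $n_s=0$ for $s>S$. Choose positive integers $n_S,n_{S-1},\dots,n_{1-p}$, in this order, so large that

$$n_{s+1}+\dots+n_{s+p}\le\tfrac12\rho_sn_s. \tag{6}$$

For $s\ge1$, we also require that a binomial variable with parameters $n_s$ and $\pi_s$ be smaller than $\frac12\pi_sn_s$ with probability at most $\eta/S$. This holds for large $n_s$ by Chebyshev's inequality.

Every node will belong to $p$ *hubs*, and two nodes will be adjacent exactly when they share a hub. This excludes an induced $K_{1,p+1}$. We begin with disjoint pools $X_{1-p},\dots,X_0$, where $X_s$ consists of $n_s$ empty hubs.

Step $s$ creates $n_s$ nodes, one at a time, and a pool $X_s$ of $n_s$ hubs. To create a node, draw one hub from each of $X_{s-1},\dots,X_{s-p}$, uniformly among the hubs not yet drawn from that pool. The node is put in these $p$ hubs. The hub drawn from $X_{s-p}$ enters $X_s$, and the other $p-1$ hubs are never used again. By (6), no pool runs out.

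**Claim 13** *The graph is chordal, and every phase is $\lambda$-colorable.*

**Proof.** Consider the bipartite incidence graph of nodes and hubs. At all times it is a forest, and each of its trees contains at most one hub that is waiting in a pool. This holds initially. It is preserved because a new node joins $p$ waiting hubs, which lie in different trees, and only one of them returns to a pool.

Root each tree at a hub, and order the nodes by depth. The neighbors of a node that precede it in this order all belong to its parent hub, so they form a clique. Hence the graph is chordal [9].

A hub receives at most one node in each step. Except possibly for its last node, it receives nodes only in steps of one residue class modulo $p$. It therefore receives at most $\lambda$ nodes in a phase. First-Fit, applied to a phase in the above order, thus uses at most $\lambda$ colors. ■

**Claim 14** *Every deterministic online algorithm uses at least $S$ colors with probability at least $1-\eta$, even if it is told the hubs of each node on arrival.*

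**Proof.** We try to select distinct colors $c_1,\dots,c_S$, one in each step. Once $c_1,\dots,c_s$ are selected, call a hub of $X_s$ *good* if, at the end of step $s$, it contains nodes of all the colors $c_{s'}$ with $1\le s'\le s$ and $s'\equiv s\pmod p$. All hubs of the initial pools are good. Step $s$ *succeeds* if we select $c_s$ so that $X_s$ has at least $\rho_sn_s$ good hubs.

Suppose that all steps before $s$ have succeeded. By (6), at least $\frac12\rho_{s-a}n_{s-a}$ good hubs remain undrawn in $X_{s-a}$ throughout step $s$, for $1\le a\le p$. Given the past, each node of step $s$ thus draws only good hubs with probability at least $\pi_s$. The number of such nodes stochastically dominates the binomial variable above. Except with probability $\eta/S$, there are at least $\frac12\pi_sn_s$ of them.

The indices $s-1,\dots,s-p$ cover all residues modulo $p$. Each such node therefore has neighbors of all the colors $c_1,\dots,c_{s-1}$, and it receives a different color.

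If these nodes receive at least $S$ distinct colors, we are done. Otherwise, some color is given to at least $\frac{\pi_sn_s}{2S}=\rho_sn_s$ of them, and we select it as $c_s$. The hubs that these nodes pass to $X_s$ are good, so step $s$ succeeds.

The exceptional events have total probability at most $\eta$. If none occurs, then either some step uses $S$ colors, or all of $c_1,\dots,c_S$ are selected. ■

The expected number of colors is at least $(1-\eta)p(\lambda-1)T$. For small $\eta$ and all sufficiently large $\lambda$, this is at least $(p-\delta)\lambda T$. ■

For $p=2$, the hubs and the nodes are the vertices and the edges of a forest. Sequences of edges forming a forest are composable, and Claim 14 allows the algorithm to see the endpoints. Since all line graphs are claw-free, the upper bound through First-Fit applies to the edges of any graph. We obtain the following.

**Corollary 15** *When weighted edges arrive in arbitrary order, with no restriction on the degrees, the optimal randomized competitive ratio of max edge coloring is $2e$. The lower bound holds already for forests.*

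## 4 Concluding remarks

In the List Model, the factor $e$ in the reduction of [7] is needed already for disjoint cliques, and for unit intervals it is multiplied by at least $\frac32$. We have not determined the optimal ratio for unit intervals. The randomized ratio and the deterministic asymptotic ratio both lie in $[\frac{3e}2,2e]$.

By Theorem 5, hardness in phases with any $\gamma>\frac32$ would raise the lower bound. In the other direction, it is noted in [7] that the reduction also accepts randomized coloring algorithms. A randomized lower bound of $2e$ would therefore imply that no randomized algorithm colors unweighted unit intervals with an absolute ratio below 2.

The additive term in Theorem 3 grows as $\varepsilon$ decreases, so the absolute deterministic upper bounds of 4 and 8 in [7] are not improved here. Our lower bounds also do not extend to the Time Model, because Theorem 5 returns to every construction in every round. For unit intervals in that model, it remains open whether the ratio $e$ can be beaten.
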